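# STEP-SIZES OF EITHER SIGN AT A SADDLE POINT: LIMITS AND ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The LMS algorithm, like the Robbins-Monro procedure behind it, rests on a very small mechanism: a noisy gradient is multiplied by one number and subtracted from the weights [Robbins & Monro, 1951; Haykin, 1996]. This suffices when the solution is a minimum of the performance surface. When the filter input is noisy, however, the minimum of the mean-squared error is biased. The error whitening criterion (EWC) removes the bias caused by white noise, but its solution can be a saddle point [Principe, Rao, & Erdogmus, 2003]. Its authors proposed to keep the LMS mechanism and let the step-size change sign. Their proposal raises a question about linear stochastic approximation in general. Can a scalar step-size of either sign, chosen as cleverly as we like, bring a noisy recursion to a solution that has both decaying and growing modes?

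Several lines of work bear on this question. With exact gradients, steps of both signs solve symmetric indefinite systems [de Boor & Rice, 1982]. Negative step-sizes and negative momentum also make gradient descent-ascent converge [Shugart & Altschuler, 2025; Shugart, Wang, & Altschuler, 2026]. With noisy gradients, unstable equilibria are avoided almost surely [Pemantle, 1990; Brandière & Duflo, 1996; Qiu, Ma, Milzarek, & Zhang, 2026]. These avoidance theorems are asymptotic and concern positive step-sizes under regularity conditions. They do not cover a rule that watches the noise and reacts with steps of arbitrary size and sign. Such a rule has real power, since a controller that selects the covariances of a martingale can concentrate it near a point or make it recurrent [Peres, Popov, & Sousi, 2013; Gurel-Gurevich, Peres, & Zeitouni, 2014].

In this paper, we show that the answer depends on when the sign is chosen.

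- **In advance.** With additive Gaussian noise, a convergent schedule exists if and only if all eigenvalues lie strictly on one side of the imaginary axis (Theorem 1).
- **From the past, in limited time.** This is our main result. Suppose there are $K$ decaying and $K$ growing modes, uniformly conditioned, and the initial error is Gaussian. Then every rule needs $e^{cK}$ updates to get below an error floor, even if it knows the solution (Theorem 2). The matrix need not be symmetric or diagonalizable. The noise may be additive and Gaussian, or it may be the actual EWC gradient noise from independent Gaussian records, with well-conditioned covariance in both cases.
- **From the past, in unlimited time.** Suppose the noise is additive and Gaussian and the matrix is nonsingular and diagonalizable over the reals. A rule that knows the problem can converge from a generic start if and only if the positive eigenvalues are all simple or the negative ones are (Theorem 3).
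- **From the current sample.** For independent Gaussian records, the published instantaneous sign rule is biased. A different sign rule, with $O(m)$ operations per update for $m$ weights, converges on every nonsingular EWC surface. It needs only polynomially many updates when the problem is well conditioned (Theorem 4).

The paper is organized as follows. First, we describe the EWC gradient and its noise. Second, we prove the lower bounds. Next, we determine when convergence is possible in unlimited time. Finally, we study signs taken from the current sample and give a tapped delay line on which they are exponentially faster.

## 2. MOTIVATION FOR STEP-SIZES OF EITHER SIGN

### 2.1 The Error Whitening Gradient

Let the data be $x(t)=\tilde x(t)+v(t)\in\mathbb R^m$ and $d(t)=w_*^T\tilde x(t)+u(t)$. The processes $\tilde x,v,u$ are independent, stationary and zero-mean, and $V=E[vv^T]$. The lag $L$ is such that the noises at times $t$ and $t-L$ are uncorrelated. We call $y=(x(t),d(t),x(t-L),d(t-L))$ a *record*.

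Let $X=[x(t)\ \ x(t-L)]$, and let $e=(e_1,e_2)^T$ hold the errors $d-w^Tx$ at the two times. For the noise-rejecting parameter $\beta=-1/2$, the instantaneous EWC cost and half its gradient are

$$\hat J=e_1^2-\tfrac12(e_1-e_2)^2=e^TBe,\qquad g=-XBe,\qquad B=\frac12\begin{bmatrix}1&1\\1&-1\end{bmatrix}.\tag{1}$$

Note that $\operatorname{tr}B=0$ and $B^2=I/2$. At $w=w_*$, the covariance of the $i$th column of $X$ with $e_j$ is $-Vw_*$ if $i=j$ and zero otherwise. The zero trace therefore cancels the noise, and with $\xi=w-w_*$ we get

$$E[g]=H\xi,\qquad H=E[XBX^T]=\tfrac12E[x(t)x(t-L)^T+x(t-L)x(t)^T].\tag{2}$$

The matrix $H$ may be indefinite.

### 2.2 Three Kinds of Step-Size Rules

We study the recursion

$$w_{n+1}=w_n-\eta_ng_n,\qquad \xi_n=w_n-w_*,\qquad \eta_n\in\mathbb R.\tag{3}$$

Let $\mathcal F_n$ contain everything known before the sample for update $n$ is drawn. It may include $H$, $w_*$, the noise law, random numbers and other data. A rule is *scheduled* if the $\eta_n$ are deterministic. It is *predictable* if $\eta_n$ is $\mathcal F_n$-measurable. It is *instantaneous* if $\eta_n$ may also depend on the current sample. We impose no bound or summability condition.

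Three signs are proposed in [Principe, Rao, & Erdogmus, 2003]. The sign of the expected cost, in their equation (10.63), is predictable. So is the sign of an estimated curvature, in their (10.64), when the estimate uses earlier records. The sign of $\hat J$, in their (10.67), is instantaneous.

### 2.3 The Structure of the Gradient Noise

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We use the following models.

**A.1** (Additive noise.) $H$ is any real square matrix and $g_n=H\xi_n+z_n$, where $z_n\sim N(0,\Sigma)$ is independent of $\mathcal F_n$ and $\Sigma\succ0$.

**A.2** (EWC records.) $g_n$ is given by (1) at $w_n$. Given $w_*$, the record is Gaussian and independent of $\mathcal F_n$, and $I\preceq\operatorname{Cov}(y)\preceq aI$.

**A.3** (General noise.) There are constants $\sigma>0$ and $\alpha\ge1$ such that

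$$g_n=\tau_n^2(H\xi_n+\sigma_nb_n)+\tau_n\sigma_nG_n,\tag{4}$$

where $\sigma_n\ge\sigma$ is predictable. The other variables are revealed in three stages, and each condition holds given $\mathcal F_n$ and the earlier stages.

1. Either $\tau_n=1$, or $\tau_n>0$ and $\tau_n^2$ is exponential with mean one.
2. The vector $b_n$ has mean zero and $|b_n|\le\alpha$. Other variables may be revealed with it.
3. For every vector $f$ and every matrix $0\preceq Q\preceq I/(2\alpha^2)$,

$$Ee^{f^TG_n}\le e^{\alpha^2|f|^2/2},\qquad Ee^{-(G_n+f)^TQ(G_n+f)}\le e^{\|Q\|-\frac12\operatorname{tr}Q}.\tag{5}$$

The independence in A.2 is the usual assumption of adaptive filter theory, and it is exact in the example of Section 6. Model A.3 is not confined to Gaussian noise. Adding an independent centered sub-Gaussian vector to $G_n$ preserves (5) with a larger $\alpha$.

**Lemma 1.** A.1 implies A.3 with $\tau_n=1$, $\sigma^2=\lambda_{\min}(\Sigma)$ and $\alpha^2=\|\Sigma\|/\sigma^2$. A.2 implies A.3 with $\sigma_n^2=1+|w_n|^2$, $\sigma=1$ and $\alpha=3a$.

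*Proof.* See Appendix A. ∎

Both laws of $\tau_n$ satisfy

$$E\big[\cosh(r\tau_n^2)\,e^{-r^2\tau_n^2}\big]\le1\quad\text{for all real } r.\tag{6}$$

In the exponential case the left side equals $(1+r^2)/(1+r^2+r^4)$.

## 3. PROPERTIES OF SCHEDULED AND PREDICTABLE STEP-SIZES

### 3.1 Analysis of the Scheduled Case

**Theorem 1.** Assume A.1 and fix $\xi_0\neq0$. A scheduled rule with $E|\xi_n|^2\to0$ exists if and only if the real parts of the eigenvalues of $H$ are all positive or all negative.

*Proof.* If the condition holds, take $\eta_n=\pm1/(n+1)$. In the norm given by the Lyapunov equation, the mean-square error obeys $\Phi_{n+1}\le(1-c/n)\Phi_n+C/n^2$ for large $n$. Hence it tends to zero.

Otherwise there are eigenvalues, possibly equal, with $\operatorname{Re}\lambda_+\ge0\ge\operatorname{Re}\lambda_-$. Let $\kappa\ge1$ bound their moduli. A convergent rule has some nonzero step. Let $\theta$ be the smaller of its size and $1/(2\kappa)$. For $n$ beyond that step, let $k$ be the last index with $\sum_{t=k}^{n-1}\eta_t^2\ge\theta^2$, and put $s_t=\eta_{t+1}+\dots+\eta_{n-1}$.

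For complex $|\zeta|\le1/2$ we have $\log|1-\zeta|\ge-\operatorname{Re}\zeta-|\zeta|^2$. Thus the variance of $\xi_n$ along a unit left eigenvector for $\lambda=\lambda_\pm$ is at least

$$\lambda_{\min}(\Sigma)\sum_{t=k}^{n-1}\eta_t^2\prod_{j=t+1}^{n-1}|1-\eta_j\lambda|^2\ \ge\ \lambda_{\min}(\Sigma)\,e^{-1/2}\sum_{t=k}^{n-1}\eta_t^2e^{-2s_t\operatorname{Re}\lambda}.$$

At least half of $\sum\eta_t^2$ comes from the indices with $s_t\le0$, or from those with $s_t>0$. Taking $\lambda_+$ or $\lambda_-$ accordingly gives $E|\xi_n|^2\ge\lambda_{\min}(\Sigma)\theta^2/4$. ∎

Whatever damps recent noise in one group of modes amplifies it in the other. This variance calculation does not apply to a predictable rule, which can use new noise to cancel old noise. Section 4 shows that such cancellation can succeed. We first show that it takes exponentially long.

### 3.2 Analysis of the Predictable Case

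We say that $H$ has *$K$ modes of each kind, with constant $\kappa\ge1$*, if there are $K\times m$ matrices $\Pi_\pm$ with orthonormal rows and $K\times K$ matrices $H_\pm$ such that

$$\Pi_\pm H=H_\pm\Pi_\pm,\qquad\|H_\pm\|\le\kappa,\qquad\|e^{\mp sH_\pm}\|\le\kappa e^{-s/\kappa}\quad(s\ge0).\tag{7}$$

A symmetric $H$ qualifies if it has $K$ eigenvalues in $[1/\kappa,\kappa]$ and $K$ in $[-\kappa,-1/\kappa]$. The remaining modes are unrestricted.

**Theorem 2.** (Exponential Barrier Theorem) Assume A.3 and (7). Let $\xi_0$ be Gaussian with any mean and covariance $\rho^2I$, $\rho>0$. There are $c,C>0$, depending only on $\alpha$ and $\kappa$, such that for every predictable rule, every $N\ge2$ and every $T\ge1$,

$$P\Big(\min_{n\le N}|\xi_n|\le c\sqrt K\min\{\rho,\sigma/T\}\ \text{ and }\ \max_{n<N}\tau_n\le T\Big)\le N^Ce^{-cK}.\tag{8}$$

**Corollary 1.** With $H$ and $\xi_0$ as above, every predictable rule satisfies, with probability at least $1-N^Ce^{-cK}$,

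$$\min_{n\le N}|\xi_n|>\begin{cases}c\sqrt K\min\{\rho,\sigma\}&\text{under A.1},\\ c\min\{\rho\sqrt K,1\}&\text{under A.2}.\end{cases}$$

*Proof.* Under A.1 take $T=1$. Under A.2 take $T=\sqrt K$, use $P(\max_{n<N}\tau_n>T)\le Ne^{-K}$, and adjust the constants. ∎

Under A.1, both the floor $\sigma\sqrt K$ and the exponential time have the right order when $H$ is symmetric, all its eigenvalues have moduli in $[1/\kappa,\kappa]$, and $K$ is proportional to $m$. Indeed, pairs of steps $\pm1/(2\kappa)$ give a stable Gaussian autoregression whose mean-square error settles at $O(\sigma^2m)$. From an error of that size, the Gaussian density shows that the next pair lands within $\varepsilon\sigma\sqrt m$ of the solution with probability at least $(c\varepsilon)^m$, for $\varepsilon\le1$. Simply waiting therefore passes the floor in $e^{O(m)}$ updates.

### 3.3 Proof of the Exponential Barrier Theorem

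We isolate a final stretch of updates that injects substantial noise into one group of modes. We then show that this noise has only polynomially many possible shapes, and treat each shape with a supermartingale. The last step is in the tradition of self-normalized bounds [de la Peña, Lai, & Shao, 2009] and martingale small-ball estimates [Lee, Peres, & Smart, 2016].

Put $\mu_t=\eta_t\tau_t^2$ and $\nu_t=|\eta_t|\tau_t\sigma_t$. Then

$$\xi_{t+1}=(I-\mu_tH)\xi_t-\operatorname{sgn}(\eta_t)\,\nu_t(\tau_tb_t+G_t).\tag{9}$$

We regard the initial error as the noise of a step numbered $-1$, with $\nu_{-1}=\rho$ and $G_{-1}\sim N(0,I)$. Let $\theta=\min\{\rho,\sigma/(2\kappa T)\}$. If $\tau_t\le T$, then $|\mu_t|\le\nu_t/(2\kappa\theta)$. Steps 1 and 2 concern a fixed $n\le N$ and any path with $\max_{t<N}\tau_t\le T$.

*Step 1: the final stretch.* Put $s_t=\mu_{t+1}+\dots+\mu_{n-1}$. Let $k\ge-1$ be the last index for which

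$$\sum_{t=k}^{n-1}\nu_t^2e^{2|s_t|/\kappa}\ge\theta^2.\tag{10}$$

It exists because $\nu_{-1}\ge\theta$. By maximality,

$$\sum_{k<t<n}\nu_t^2<\theta^2,\qquad\sum_{k<t<n}\mu_t^2e^{2|s_t|/\kappa}\le\frac1{4\kappa^2}.\tag{11}$$

For $t>k$ we have $e^{|s_{t-1}|/\kappa}-e^{|s_t|/\kappa}\le(2/\kappa)|\mu_t|e^{|s_t|/\kappa}$. Summing and applying the Cauchy-Schwarz inequality gives

$$e^{|s_t|/\kappa}\le1+\sqrt N\qquad(k\le t<n).\tag{12}$$

If the indices with $s_t\le0$ supply at least half of the sum in (10), take $(\Pi,\bar H)=(\Pi_+,H_+)$. Otherwise take $(\Pi_-,H_-)$. Define

$$P_t=\prod_{j=k+1}^t(I-\mu_j\bar H),\qquad W=\sum_{t=k}^{n-1}\nu_t^2P_t^{-1}P_t^{-T},\qquad Q(s)=e^{s\bar H}e^{s\bar H^T}.$$

We have $\|\log(I-Y)+Y\|\le\|Y\|^2$ when $\|Y\|\le1/2$. By (11), any product of consecutive factors $I-\mu_j\bar H$ with $k<j<n$ therefore equals $e^{-(\sum\mu_j)\bar H}e^\Delta$, where $\|\Delta\|\le1/4$ and $\Delta$ commutes with $\bar H$. Using (7) on the chosen half of the indices, we obtain

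$$P_{n-1}WP_{n-1}^T\succeq e^{-1/2}\sum_{t=k}^{n-1}\nu_t^2Q(-s_t)\succeq\frac{\theta^2}{4\kappa^2}I.\tag{13}$$

*Step 2: counting the shapes.* Write $\asymp$ for two-sided matrix inequalities with constants depending on $\kappa$. Put $r_t=s_k-s_t$. By (12), $|r_t|\le S$ for a deterministic integer $S\le C\log N$. Also,

$$P_t^{-1}P_t^{-T}\asymp Q(r_t),\qquad Q(s)\preceq e^{2\kappa|s-s'|}Q(s').\tag{14}$$

For integers $|j|\le S$, define $f_j=\sum_{t=k}^{n-1}\nu_t^2e^{-3\kappa|j-r_t|}$. Then

$$W\asymp\sum_{|j|\le S}f_jQ(j).$$

To see this, compare $\sum_je^{-3\kappa|j-r_t|}Q(j)$ with $Q(r_t)$ using (14). A geometric series gives the upper bound, and the integer nearest to $r_t$ gives the lower bound.

We have $|\log f_{j+1}-\log f_j|\le3\kappa$. By (10)-(12), we also have $N^{-C}\le f_0/(\theta^2+\nu_k^2)\le1$. Round the numbers $\log(f_j/(\theta^2+\nu_k^2))$ to integers. At most $(C\log N)C^{2S}$ sequences can result, which is polynomial in $N$.

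Consequently there is a deterministic list of at most $N^C$ positive definite matrices with the following property. For some member $U_0$, the matrix $U=(\theta^2+\nu_k^2)U_0$ satisfies

$$c_0U\preceq W\preceq U,\tag{15}$$

where $c_0>0$ depends only on $\kappa$.

Put $D_t=\nu_tU^{-1/2}P_t^{-1}$, and group the indices by the integer nearest to $r_t$. Within a group, the matrices $D_tD_t^T$ are comparable to scalar multiples of one matrix, and their sum is at most $I$. The sum of their norms is thus at most $C$. Adding the groups gives

$$\sum_{t=k}^{n-1}\|D_t\|^2\le C\log N.\tag{16}$$

*Step 3: a supermartingale for each shape.* Now fix $n$, $k$, the choice of $(\Pi,\bar H)$ and $U_0$ in advance. There are at most $N^C$ such choices. The matrix $U$ is known as soon as $\nu_k$ is. For $t\ge k$, define $P_t$ and $D_t$ as before, and put

$$\Gamma_t=\sum_{j=k}^tD_jD_j^T,\qquad\Theta_t=(2I-\Gamma_t)^{-1},\qquad M_t=U^{-1/2}P_t^{-1}\Pi\xi_{t+1}.$$

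Call step $t$ *admissible* if $\Gamma_t\preceq I$ and, when $t>k$, also $|\mu_t|\le1/(2\kappa)$. This is decided once $\tau_t$ is revealed. On admissible steps, $I/2\preceq\Theta_t\preceq I$ and $\|D_t\|\le1$. With $\delta=1/(576\alpha^2)$, set

$$Z_t=\exp\Big(-\delta M_t^T\Theta_tM_t+\frac\delta4\operatorname{tr}\Gamma_t-\frac\delta2\sum_{j=k}^t\|D_j\|^2\Big)$$

if steps $k,\dots,t$ are all admissible, and $Z_t=0$ otherwise.

We have $EZ_k\le1$. This is immediate if $\nu_k=0$. Otherwise $M_k=\pm D_k\Pi(G_k+f)$ for a vector $f$ known before $G_k$, and the claim follows from $\Theta_k\succeq I/2$ and (5).

Consider an admissible step $t>k$, and put $\ell=D_t^T\Theta_tM_{t-1}$. The matrix inversion lemma gives

$$\Theta_{t-1}=\Theta_t-\Theta_tD_t(I+D_t^T\Theta_tD_t)^{-1}D_t^T\Theta_t.\tag{17}$$

By (9), $M_t=M_{t-1}\pm D_t\Pi(\tau_tb_t+G_t)$, with a predictable sign. Therefore

$$M_t^T\Theta_tM_t\ge M_{t-1}^T\Theta_{t-1}M_{t-1}+\tfrac12|\ell|^2\pm2\ell^T\Pi(\tau_tb_t+G_t)+\tfrac12|D_t\Pi(\tau_tb_t+G_t)|^2.$$

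We average over the three stages in reverse order. By the Cauchy-Schwarz inequality and (5), averaging over $G_t$ gives

$$E\exp\Big(\mp2\delta\ell^T\Pi G_t-\frac\delta2|D_t\Pi(\tau_tb_t+G_t)|^2\Big)\le\exp\Big(4\alpha^2\delta^2|\ell|^2+\frac\delta2\|D_t\|^2-\frac\delta4\|D_t\|_F^2\Big).$$

The last two terms cancel the corresponding increments in $Z_t$. Next, a centered variable bounded by $r$ has exponential moment at most $\cosh r$. Averaging over the second stage therefore yields

$$E[Z_t\mid\mathcal F_t,\tau_t]\le Z_{t-1}\cosh(2\alpha\delta\tau_t|\ell|)\,e^{-\delta|\ell|^2/4}.$$

It remains to control how $\ell$ depends on $\tau_t$. By (17), $\ell=(I+D_t^T\Theta_tD_t)D_t^T\Theta_{t-1}M_{t-1}$. The singular values of $(I-\mu_t\bar H)^{-1}$ lie in $[2/3,2]$. Hence

$$\tfrac23\tau_t\bar\ell\le|\ell|\le4\tau_t\bar\ell,\qquad\bar\ell=|\eta_t|\sigma_t\,\big|P_{t-1}^{-T}U^{-1/2}\Theta_{t-1}M_{t-1}\big|,$$

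and $\bar\ell$ is predictable. With $r=8\alpha\delta\bar\ell$ we have $r^2=\delta\bar\ell^{\,2}/9$, so

$$E[Z_t\mid\mathcal F_t,\tau_t]\le Z_{t-1}\cosh(r\tau_t^2)e^{-r^2\tau_t^2}.$$

This also holds for an inadmissible step. By (6), $Z_t$ is a supermartingale, and $EZ_{n-1}\le1$.

*Step 4: conclusion.* Suppose that $\max_{t<N}\tau_t\le T$ and that $|\xi_n|^2\le c_0\theta^2K/(32\kappa^2)$ for some $n\le N$. For the choice supplied by Steps 1 and 2, all steps are admissible by (11) and (15). From (13) and (15),

$$|M_{n-1}|^2\le4\kappa^2|\xi_n|^2/\theta^2\le c_0K/8,\qquad\operatorname{tr}\Gamma_{n-1}\ge c_0K.$$

With (16), this gives $Z_{n-1}\ge N^{-C}e^{\delta c_0K/8}$. Markov's inequality and a union bound over the choices prove (8). ∎

## 4. CONVERGENCE IN UNLIMITED TIME

Theorem 2 cannot be extended to an infinite horizon for all matrices. The exact condition for eventual convergence involves the multiplicities of the eigenvalues, and not the number of growing modes.

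**Theorem 3.** (Multiplicity Theorem) Assume A.1. Let $H$ be nonsingular and diagonalizable over the reals, with eigenvalues of both signs.

(a) Suppose that all positive eigenvalues are simple, or that all negative eigenvalues are simple. Then there is a predictable rule, using $H$, $\Sigma$ and $w_*$, such that from every start $|\xi_n|^2=O((\log n)^7/n)$ almost surely.

(b) Suppose that some positive eigenvalue and some negative eigenvalue are both repeated, and that $\xi_0$ has a nonzero component in each of these two eigenspaces. Then $P(\xi_n\to0)=0$ for every predictable rule.

In both proofs we use coordinates in which $H$ is diagonal. The noise covariance remains positive definite. Constants may now depend on $H$ and $\Sigma$.

### 4.1 Proof of Convergence for Simple Eigenvalues

Changing the signs of $H$, $\eta_n$ and $z_n$ together leaves (3) unchanged. We may therefore assume

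$$\lambda_1\ge\dots\ge\lambda_p>0>\lambda_{p+1}>\dots>\lambda_m.$$

The plan is to cancel the growing modes one at a time with noise. Steering by nearly one-dimensional covariances appears in [Peres, Popov, & Sousi, 2013]. Here such covariances must be produced by the step-size itself.

*An ideal round.* Consider two ideal moves. A *glide* of length $s$ maps $\xi$ to $e^{-sH}\xi$. A *kick* on mode $i$ maps $\xi$ to $\xi-\gamma\xi^{(i)}z$, with fresh $z\sim N(0,\Sigma)$. Since

$$E|1-\gamma z^{(i)}|^{1/2}=1-\gamma^2\Sigma_{ii}/8+o(\gamma^2),$$

we can fix $\gamma>0$ so that this mean is at most some $q<1$ for all $i$.

For $i>p$, block $i$ consists of a glide of length $-s_i$, then $J_i$ kicks on mode $i$, then a glide of length $s_i$. In the coordinates used before the first glide, each kick subtracts

$$\gamma\,\xi^{(i)}e^{(\lambda_i-\lambda_j)s_i}z^{(j)}\tag{18}$$

from coordinate $j$. The block multiplies $E|\xi^{(i)}|^{1/2}$ by at most $q^{J_i}$, whatever $s_i$ is. For $j<i$, simplicity gives $\lambda_j>\lambda_i$, so the exponential factor in (18) tends to zero as $s_i\to\infty$.

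Start from $|\xi|=r$, fix $0<\varepsilon\le1/m$, and run blocks $p+1,\dots,m$ in order. The moves are linear, so before block $i$ we have $E|\xi^{(i)}|^{1/2}\le C_ir^{1/2}$, where $C_i$ is determined by the earlier blocks. Choose $J_i$ with $q^{J_i}C_i\le\varepsilon$. Then choose $s_i$ so large that the change in each coordinate $j<i$ has moment of order $1/2$ at most $\varepsilon r^{1/2}$.

After the last block, $E|\xi^{(j)}|^{1/2}$ is at most $m\varepsilon r^{1/2}$ for $j>p$, and at most $2r^{1/2}$ for $j\le p$. End the round with a glide of length $s_0>0$. Then

$$E|\xi|^{1/2}\le\big(2me^{-\lambda_ps_0/2}+m^2\varepsilon e^{|\lambda_m|s_0/2}\big)r^{1/2}\le\tfrac14r^{1/2},$$

if we choose $s_0$ first and $\varepsilon$ second.

*An actual round.* Suppose that the round starts at $0<r\le1$. Realize a glide of length $s$ by $J=\lceil\Lambda/r^2\rceil$ steps of size $s/J$, where $\Lambda$ is a large constant. The resulting matrix differs from $e^{-sH}$ by $O(1/J)$. The accumulated noise is Gaussian with covariance $O(1/J)$. Realize a kick by one step with $\eta=\gamma\xi^{(i)}$. This differs from the ideal kick by the quadratic term $\gamma\xi^{(i)}H\xi$.

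Induction over the finitely many moves shows that every moment of $|\xi|/r$ is bounded, uniformly in $r\le1$ and large $\Lambda$. Couple the actual and ideal rounds through the same kick noises. Each move multiplies their $L^2$ distance by at most $C$ and adds at most $C(r^2+r/\sqrt\Lambda)$. Hence we can fix $\Lambda$ and $r_0$ so that, for $r\le r_0$,

$$E|\xi_{\rm end}|^{1/2}\le\tfrac12r^{1/2},\qquad E\max_{\rm round}|\xi|^2\le Cr^2.\tag{19}$$

The second bound follows from Doob's inequality within each glide, where the powers of $I-sH/J$ up to $J$ and their inverses are bounded.

*The rule.* Repeat rounds as long as they end with $|\xi|\le r_0$. Initially, and after any other ending, apply pairs of steps $\pm1/(2\|H\|)$ until $|\xi|\le r_0/4$. These pairs form a stable autoregression with nondegenerate Gaussian noise, so they reach that ball almost surely. If $\xi=0$, take zero steps forever.

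Number the rounds of one attempt from 1. Let $r_k$ be the initial norm in round $k$ and $R_k$ the largest norm, both set to zero after the attempt fails. By (19), $2^kr_k^{1/2}$ is a nonnegative supermartingale, and the attempt fails with probability at most $1/2$. So some attempt lasts forever, and in it $r_k=O(4^{-k})$.

Also by (19), $P(\sup_{k\ge j}R_k>j^3r_j)\le Cj^{-3/2}$. The Borel-Cantelli lemma gives a finite random constant $C'$ with $R_k\le C'j^3r_j$ for all $j\le k$. Round $j$ takes a number of steps comparable to $r_j^{-2}$. A time $n$ in round $k$ therefore satisfies $k=O(\log n)$ and

$$n=O\Big(\sum_{j\le k}r_j^{-2}\Big)=O(k^7/R_k^2).$$

This proves (a). ∎

### 4.2 Proof of Nonconvergence for Repeated Eigenvalues

Let the repeated eigenvalues be $\lambda>0$ and $-\mu<0$. In each eigenspace, select two coordinates in which $\xi_0$ does not vanish entirely. After a linear change within each plane,

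$$p_{n+1}=(1-\eta_n\lambda)p_n-\eta_nz'_n,\qquad q_{n+1}=(1+\eta_n\mu)q_n-\eta_nz''_n.$$

Here $z'_n$ and $z''_n$ are standard planar Gaussian vectors with a nondegenerate joint law. Almost surely, neither $p_n$ nor $q_n$ is ever zero. Put

$$Y_n=\omega\log|p_n|+(1-\omega)\log|q_n|,\qquad\omega=\mu/(\lambda+\mu).$$

Consider one step with $|\eta|\le\eta_0$, where $\eta_0$ is small. The first-order effects of the two multipliers cancel. Thus $Y_{n+1}=Y_n+\Delta+Z$, where $\Delta$ is predictable, $|\Delta|\le C_1\eta^2$, and

$$Z=\omega\log|\bar p-t_1z'|+(1-\omega)\log|\bar q-t_2z''|.$$

Here $\bar p$ and $\bar q$ are unit vectors, $t_1=\eta/((1-\eta\lambda)|p_n|)$ and $t_2=\eta/((1+\eta\mu)|q_n|)$. Put $t=\max\{|t_1|,|t_2|\}$, so that $t\ge|\eta|e^{-Y_n}/2$. Averaging the logarithm over circles gives

$$E\log|\bar p-t_1z'|=E\log\max\{1,|t_1z'|\},$$

and likewise for the second term. Hence $EZ\ge0$ always, and $EZ\ge c_2>0$ if $t\ge1/2$.

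If $t\le1/2$, then $Ee^{2Z}\ge1+c_3t^2$. To verify this, suppose that $t=|t_1|$ and consider the set $|z'|,|z''|\le1$. There the joint density is bounded below and $|Z|\le\log2$. The derivative of $Z$ with respect to $z'$ in the direction $\bar p$ has constant sign and size at least $ct$. So the integral of $Z^2$ over this set is at least $c_3t^2$. The claim follows because $e^{2Z}-1-2Z$ is nonnegative everywhere and at least $Z^2$ on the set.

Let $F(Y)=Y+\Lambda e^{2Y}$ with $\Lambda=24C_1/c_3$. We claim that

$$E[F(Y_{n+1})\mid\mathcal F_n]\ge F(Y_n)\quad\text{if }\ |\eta_n|\le\eta_0\ \text{ and }\ \Lambda e^{2Y_n}\le1.\tag{20}$$

If $t\ge1/2$, the mean increment of $Y_n$ is at least $c_2-C_1\eta_0^2\ge0$, and $F$ is convex and increasing. If $t\le1/2$, then

$$E[e^{2Y_{n+1}}\mid\mathcal F_n]\ge e^{2Y_n}(1-2C_1\eta^2)(1+c_3t^2)\ge e^{2Y_n}-2C_1\eta^2e^{2Y_n}+c_3\eta^2/8.$$

The mean increment of $F(Y_n)$ is therefore at least $\eta^2(\Lambda c_3/8-3C_1)=0$.

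Convergence of $\xi_n$ to zero would force $F(Y_n)\to-\infty$. By (20) and the submartingale convergence theorem, this has probability zero (see Appendix B for the stopping argument). This proves (b). ∎

## 5. STOCHASTIC GRADIENT ALGORITHMS WITH AN INSTANTANEOUS SIGN

### 5.1 The Sign of the Instantaneous Cost

An instantaneous sign escapes Theorem 2, but it can undo the noise cancellation in (2).

**Lemma 2.** Under A.2, at $w=w_*$,

$$E[\operatorname{sgn}(\hat J)\,g]=\frac{2\sqrt2}{\pi}\,Vw_*.\tag{21}$$

Suppose that $Vw_*\ne0$ and that $\gamma_n>0$ is deterministic, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Then the rule $\eta_n=\gamma_n\operatorname{sgn}(\hat J_n)$ converges to $w_*$ with probability zero.

*Proof.* At $w_*$, the two errors are independent with a common variance $\sigma_e^2$. Gaussian regression gives $E[X\mid e]=-Vw_*e^T/\sigma_e^2$, so $E[g\mid e]=Vw_*\hat J/\sigma_e^2$. The eigenvalues of $B$ are $\pm1/\sqrt2$. Hence $\hat J/\sigma_e^2$ is distributed as $\sqrt2$ times a product of two independent standard normal variables, which proves (21).

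The mean update is continuous in $w$, and its variance is locally bounded. On the event $w_n\to w_*$, the martingale part of the recursion therefore converges almost surely, while the sum of the mean updates diverges. That event must be null. ∎

The mean gradient of ordinary LMS at $w_*$ is $Vw_*$. The sign of the instantaneous cost thus retains about nine tenths of the term that the EWC was designed to remove.

### 5.2 A Convergent Sign Rule

A better sign compares $g_n$ with an unbiased estimate of $H^2\xi_n$, which is the gradient of $\frac12|H\xi|^2$. We obtain the estimate from two spare records. This double sampling is borrowed from [Baird, 1995; Sutton, Szepesvári, & Maei, 2008; Loizou et al., 2020]. In our use it only sets the step-size, and the weights still move along $g_n$.

**Table I. Summary of the sign rule**

| Step | Operation |
|---|---|
| 1 | From two spare records, compute $h_n=X'BX'^Tg''$, where $g''$ is (1) at $w_n$. |
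| 2 | From the current record, compute $g_n$. |
| 3 | Draw $U_n$ uniformly from $[-1,1]$ and set $s_n=\operatorname{sgn}(\cos\angle(g_n,h_n)+U_n)$. |
| 4 | Apply (3) with $\eta_n=s_n\gamma_n\lvert h_n\rvert/\sqrt{1+\lvert w_n\rvert^2}$. |

The three records are fresh and independent. An update costs $O(m)$ operations, and only the weights are kept between updates. The magnitude of the step is predictable, so the sign is the only part that uses the current record.

**Theorem 4.** Assume A.2 with $\|H^{-1}\|\le\kappa$. For every start and every deterministic $\gamma_n>0$ with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$, the rule of Table I gives $w_n\to w_*$ almost surely. For a suitable sequence $\gamma_n$ depending only on $a$, $\kappa$ and $m$,

$$E|\xi_n|^2\le C(1+|\xi_0|^2)\,m^4/n,\tag{22}$$

where $C$ depends only on $a$ and $\kappa$.

*Proof.* Condition on the past before the three records are drawn. Put $\sigma_n^2=1+|w_n|^2$ and $\Phi_n=|H\xi_n|^2$. The mean of $s_n$ over $U_n$ is the cosine in Table I, and $Eh_n=H^2\xi_n$. Therefore

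$$E[\eta_ng_n]=\gamma_nS_nH^2\xi_n,\qquad S_n=\sigma_n^{-1}E\big[g_ng_n^T/|g_n|\big].$$

Gaussian fourth moments give $E|g_n|^2\le Cm\sigma_n^2$ and $E|h_n|^2\le Cm^2\sigma_n^2$.

For a unit vector $f$, the variable $f^Tg_n$ is a quadratic form in the record. Its symmetric matrix is the Kronecker product of $B$ with the symmetric part of $(f,0)(w_n,-1)^T$, and has squared Frobenius norm at least $\sigma_n^2/2$. Since $\operatorname{Cov}(y)\succeq I$, the variance is at least $\sigma_n^2$. The $L^1$ and $L^2$ norms of Gaussian quadratic forms are equivalent, so $E|f^Tg_n|\ge c\sigma_n$. By the Cauchy-Schwarz inequality,

$$f^TS_nf\ge\frac{(E|f^Tg_n|)^2}{\sigma_nE|g_n|}\ge\frac c{\sqrt m}.$$

Equation (2) at $w=0$ gives $|Hw_*|\le Ca$, so $\sigma_n^2\le C(1+\Phi_n)$. Expanding the square now yields

$$E[\Phi_{n+1}\mid\text{past}]\le\Phi_n-c_1m^{-1/2}\gamma_n\Phi_n+C_1m^3\gamma_n^2(1+\Phi_n).\tag{23}$$

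The theorem of [Robbins & Siegmund, 1971] states that if nonnegative adapted variables satisfy $E[\Phi_{n+1}\mid\text{past}]\le(1+\varepsilon_n)\Phi_n+\varepsilon_n-\psi_n$ with $\sum\varepsilon_n<\infty$, then $\Phi_n$ converges and $\sum\psi_n<\infty$ almost surely. Here it gives $\sum\gamma_n\Phi_n<\infty$, so the limit is zero.

For the rate, take $\gamma_n=3\sqrt m/(c_1(n+n_0))$ with $n_0=\max\{3,9C_1/c_1^2\}\,m^4$. Then (23) implies

$$E\Phi_{n+1}\le\Big(1-\frac2{n+n_0}\Big)E\Phi_n+\frac{n_0}{(n+n_0)^2}.$$

Induction gives $E\Phi_n\le n_0\max\{1,\Phi_0\}/(n+n_0)$, and (22) follows. ∎

## 6. A CASE STUDY WITH A TAPPED DELAY LINE

Let $m$ be even and $L=m$. Take a Gaussian clean input whose autocorrelation is $1$ at lag zero, $1/8$ at lags $\pm m/2$ and $\pm3m/2$, and zero elsewhere. Its spectrum lies in $[1/2,3/2]$. Add white Gaussian noises of unit variance to the input and the desired signal. Records taken $4m$ samples apart are exactly independent, and

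$$H=\frac18\begin{bmatrix}0&I\\I&0\end{bmatrix}.$$

This surface is perfectly conditioned, with $m/2$ eigenvalues of each sign.

Draw $w_*$ from $N(0,I/m)$ and start from $w_0=0$. Outside an event of probability $e^{-cm}$ we have $|w_*|\le2$, and then A.2 holds with $a=9$. On the exceptional event we may set all steps to zero, which makes the noise model irrelevant there. Corollary 1 now applies with $\rho=m^{-1/2}$ and $K=m/2$.

It follows that, for large $m$, every predictable rule leaves a weight error above an absolute constant throughout the first $e^{cm}$ updates, with probability at least $1-e^{-cm}$. This includes the rule that knows the exact sign of the expected cost. In contrast, whenever $|w_*|\le2$, the rule of Table I reaches mean-square error $\varepsilon$ in $O(m^4/\varepsilon)$ updates.

## 7. SUMMARY AND DISCUSSION

We have examined whether a change of sign in the step-size can take a noisy linear recursion to a saddle point. Under the stated noise models, a fixed schedule cannot, and a rule based on the past needs a time exponential in the number of modes of each kind. This remains true when the rule knows the solution, so better estimates of the cost or the curvature do not help. With additive Gaussian noise and unlimited time, convergence is decided by eigenvalue multiplicities. For the EWC, reading the sign from the current record removes the exponential barrier, provided that the sign does not restore the bias.

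Several restrictions should be kept in mind. The lower bounds concern the iterates of (3), and do not cover averaging, momentum or a separate step-size for each weight. The EWC results assume independent Gaussian records. The rule in Theorem 3 uses the solution, so it marks the limit of possible lower bounds and is not a practical algorithm. The factor $m^4$ in Theorem 4 has not been optimized. Overlapping records, and the analogue of Theorem 3 for complex eigenvalues, remain open.

## APPENDIX A

We prove Lemma 1. Let $G$ be centered Gaussian with covariance $C_G\preceq\alpha^2I$, having at most two eigenvalues below one. The first bound in (5) is immediate. A shift can only decrease the second expectation, and $\log(1+s)\ge s/2$ on $[0,1]$. Therefore

$$Ee^{-(G+f)^TQ(G+f)}\le\det(I+2QC_G)^{-1/2}\le e^{-\frac12\operatorname{tr}(QC_G)}\le e^{\|Q\|-\frac12\operatorname{tr}Q}.$$

This settles A.1, with $b_n=0$ and $G_n=z_n/\sigma$.

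Under A.2, condition on $\mathcal F_n$. The covariance $\Omega$ of $e$ lies between $\sigma_n^2I$ and $a\sigma_n^2I$. Write $e=\sqrt2\,\tau\,\Omega^{1/2}\phi$, where $\tau^2$ is exponential with mean one and $\phi$ is independent and uniform on the unit circle. Then

$$\tau\sigma_n\le|Be|\le\sqrt a\,\tau\sigma_n.$$

By (1), $g=\Psi y$, where $\Psi$ is linear in $e$ and $\Psi\Psi^T=|Be|^2I$. Given $e$, the record is Gaussian. Its mean is linear in $e$, with norm at most $\sqrt{2a}\,\tau$. Its covariance is $\operatorname{Cov}(y)$ minus a positive semidefinite matrix of rank two.

Consequently $E[g\mid e]=\tau^2F(\phi)$, where $|F|\le\sqrt2\,a\sigma_n$ and $EF=H\xi_n$. Reveal $\phi$ in the second stage and set $b_n=(F-H\xi_n)/\sigma_n$. This vector is centered and has norm at most $3a$. Given $e$, the vector $G_n=(g-E[g\mid e])/(\tau\sigma_n)$ is centered Gaussian. Its covariance is at most $a^2I$ and has at most two eigenvalues below one. This proves (4) and (5).

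## APPENDIX B

We complete the proof of Theorem 3(b). Write $\zeta_n=(p_n,q_n)$ and $z=(z',z'')$. Choose $0<r\le\eta_0$ with $\Lambda r^2\le1$. For fixed $n_0$, let $S$ be the first $n\ge n_0$ with $|\zeta_n|>r$ or $|\eta_n|>r$. We work conditionally on $\mathcal F_{n_0}$, on the event $S>n_0$.

Before time $S$, we have $\zeta_{n+1}=f-\eta_nz$ with $f$ predictable and $|f|\le2r$. A Gaussian vector satisfies

$$E[|z|^2;\,|z|>s]\le C(1+s^2)P(|z|>s),$$

as one sees by conditioning on its direction. If $|\eta_nz|\le3r$, then $|\zeta_{n+1}|\le5r$. Otherwise $r<|\zeta_{n+1}|\le2|\eta_nz|$. It follows that

$$E[|\zeta_{n+1}|^2;\,|\zeta_{n+1}|>r\mid\mathcal F_n]\le C\,P(|\zeta_{n+1}|>r\mid\mathcal F_n).$$

Summing over the possible exit times shows that $E|\zeta_{n\wedge S}|^2$ is bounded. Since $F(Y_n)\le(1+\Lambda)|\zeta_n|^2$, inequality (20) makes $F(Y_{n\wedge S})$ a submartingale whose positive part has bounded mean. It has a finite limit almost surely. Hence $\zeta_n\not\to0$ almost surely on $\{S=\infty\}$.

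Finally, if $|\eta_n|>r$, symmetry of $z$ gives $P(|\zeta_{n+1}|>r\mid\mathcal F_n)\ge\frac12P(|z|>1)$. By the conditional Borel-Cantelli lemma, almost every path with $\xi_n\to0$ has $|\eta_n|\le r$ eventually. Such a path has $S=\infty$ for some $n_0$. A countable union over $n_0$ finishes the proof.
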